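# Full Coverage Implies Mixing: Tight Single-Trajectory Bounds for Average-Reward Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-trajectory analyses of offline RL with function approximation assume both that the behavior policy covers all policies and that it mixes. We show that in weakly communicating MDPs the first assumption already forces mixing, and we determine the exact price. With coverage coefficient $C$, the hitting times of the behavior policy are $O(C^2D)$, where $D$ is the diameter. Its relaxation time is $O(C^2)$ times the time that the best controller needs to forget its initial state. An explicit MDP attains both bounds. Consequently, the $\beta$-mixing assumption of Lee and Ryu can be removed. For Bellman-complete classes with log covering number $d$ and bounded bias span, the minimax trajectory length for an $\epsilon$-optimal policy is $\tilde\Theta(Cd/\epsilon^2+C^2D)$ when $D\gtrsim\max\{C,d\}$.

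## 1 Introduction

Lee and Ryu [1] extended average-reward offline RL with function approximation from ergodic to weakly communicating MDPs. For single-trajectory data, however, they assume, following [2], that the trajectory is exponentially $\beta$-mixing. The mixing rate enters their $\tilde O(\epsilon^{-8})$ bound as a free parameter, unrelated to the MDP or to the coverage coefficient.

It is natural to expect that this parameter must stay. Coverage compares distributions at one time, whereas mixing concerns motion over many steps. For example, let the behavior policy move left or right at random on a cycle of length $L$. It covers the policy "always move right" with coefficient $2$. That policy tours the cycle in $L$ steps, while the behavior policy needs order $L^2$. We show that such a gap is impossible when *all* policies are covered, as they are in [1].

**Contribution.** We prove that full coverage bounds the hitting and relaxation times of the behavior policy, with no reversibility assumption (Theorem 1). This gives a sample complexity bound with no mixing assumption (Theorem 2). We then construct an MDP showing that the factor $C^2$ is necessary, both for mixing (Theorem 3) and for every learning algorithm (Theorem 4).

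| Result | Mixing assumption | Trajectory length |
|---|---|---|
| Lee and Ryu [1] | exponential $\beta$-mixing | $\tilde O(\epsilon^{-8})$, with factors depending on the mixing rate |
| Theorem 2 | none | $\tilde O\big(CH^2d/\epsilon^2+C^2\min\{D,\ t_\star Hd/\epsilon\}\big)$ |
| Theorem 4 | none | $\Omega(Cd/\epsilon^2+C^2D)$, already for $H=1$ |

*Table 1: Single-trajectory bounds. $H$ is the bias span, and $t_\star$ is the merging time defined below.*

### 1.1 Preliminaries and notations

**Average-reward MDP.** The MDP $(\mathcal S,\mathcal A,P,r)$ is finite and weakly communicating, with $r\in[0,1]$. Its communicating class $\mathcal S_c$ is closed under all actions. The Bellman operator is
$$\mathcal TQ(s,a)=r(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q(s',a').$$
Fix a solution of $\mathcal TQ^\star=Q^\star+g^\star$ and a number $H\ge\max\{1,\operatorname{sp}(Q^\star)\}$, where $\operatorname{sp}=\max-\min$. The average reward of a policy $\pi$ is $g^\pi$.

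Policies may be randomized and history-dependent unless called stationary. Let $\Omega$ be the set of invariant state-action distributions of stationary policies. We write $\rho(f)$ for the mean of $f$ under $\rho$.

**Dataset.** A stationary behavior policy $\pi_b$, unknown to the learner, has state transition matrix $P_b$ and invariant distribution $\nu$. Let $\mu(s,a)=\nu(s)\pi_b(a|s)$. The data are one trajectory $s_1,a_1,r_1,\dots,s_{n+1}$ with $s_1\sim\nu$. We write $x_i=(s_i,a_i)$, and $\hat\mu$ for the empirical distribution of $x_1,\dots,x_n$. The symbols $\mathbb P_b,\mathbb E_b$ refer to this stationary chain. Unmarked norms are those of $L^2(\nu)$ or $L^2(\mu)$.

**Time scales of the MDP.** The *diameter* $D$ is the least positive integer such that any state of $\mathcal S_c$ can be reached from any other in expected time at most $D$.

A policy and a bounded random time $\tau\ge1$, independent of the trajectory, form a *merging pair* if the laws of $s_\tau$ from any two initial states in $\mathcal S_c$ are within $1/4$ in total variation. The *merging time* $t_\star$ is the least integer such that some merging pair has $\tau\le t_\star$. It is small as soon as one policy mixes quickly, however large the state space is.

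**Time scales of the behavior policy.** Let $t_{\rm hit}$ be the largest expected time for $P_b$ to go from one state of $\mathcal S_c$ to another. Following Chatterjee [3], the *relaxation time* $t_{\rm rel}$ is the least constant with $\|f-\nu(f)\|\le t_{\rm rel}\|f-P_bf\|$ for all $f$.

### 1.2 Conditions of prior works

Call a state distribution $\rho$ *admissible* if, under every policy started from $s_0\sim\rho$, the law of $(s_t,a_t)$ is at most $C\mu$ for all $t\ge0$.

**Assumption 1 (full coverage).** Some distribution is admissible.

By Fact 2 in Appendix B, either coverage assumption of [1] implies this. Their Assumption 5 gives $C=C_\mu$, and their Assumption 6 gives $C=C_{\mu,\rho}$.

**Assumption 2 (star-shaped complete classes).** $\mathcal F_0=\{0\}$, and each $\mathcal F_k$ is a bounded set of state-action functions. Moreover, $\mathcal T\mathcal F_k\subset\mathcal F_{k+1}$ and $\eta\mathcal F_k\subset\mathcal F_k$ for $\eta\in[0,1]$.

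These are the classes used by Anchored Fitted Q-Iteration in [1], with zero inherent Bellman error. We do not impose the $\beta$-mixing condition in their Assumption 10.

## 2 Mixing from coverage

We start with some elementary consequences of coverage.

**Lemma 1.** Under Assumption 1 (full coverage), the state marginal of every $\omega\in\Omega$ is admissible. In particular, $\nu$ is admissible and $\omega\le C\mu$. Moreover, $\mu\ge1/(2CD)$ on $\mathcal S_c\times\mathcal A$, the matrix $P_b$ is irreducible on $\mathcal S_c$, and $t_\star\le8D$.

### 2.1 The crossing inequality

Fix a horizon $L$ and functions $f_0,\dots,f_L:\mathcal S_c\to\mathbb R$. Put $M_t=f_t(s_t)$ and $\bar M=\max_{t,s}f_t(s)_+$. Define
$$A(\varphi)=\sum_{t<L}\mathbb E_b\Big[\big(\mathbb E_b[\varphi(M_{t+1})\mid s_t]-\varphi(M_t)\big)_+\Big],$$
$$\ell(c)=\max\big\{A((\cdot-c)_+),\,A((c-\cdot)_+)\big\}.$$
The quantity $\ell(c)$ is a discrete local time: it measures how much $M$ moves near level $c$ under the behavior policy. For $c>0$, let $E_c$ be the event that $M_t\ge c$ and $M_{t'}\le0$ for some $t<t'\le L$.

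**Proposition 1.** Under Assumption 1 (full coverage), every admissible $\rho$ and every policy $\pi$ satisfy
$$\int_0^\infty c\,\mathbb P_{\rho,\pi}(E_c)\,dc\le16C^2\int_0^{\bar M}\ell(c)\,dc .$$

The constant does not depend on $L$, although the likelihood ratio between the two path laws can be exponential in $L$.

The idea is that a controller carrying mass down through many levels can also collect the mass that the behavior policy leaves at each level. Each level then multiplies its load by about $1+1/C$. Coverage therefore allows only about $C$ well-separated levels, and diffusing across them costs a factor $C^2$.

### 2.2 Hitting and relaxation times

Applying Proposition 1 to martingales gives the following inequalities.

**Proposition 2.** Under Assumption 1 (full coverage), let $\tau$ be the time of a merging pair, and let $\bar P=\mathbb E[P_b^\tau]$. For every $f$ and every admissible $\rho$,
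$$\|\bar Pf-\nu(f)\|\le\Big(1-\frac1{258C^2}\Big)\|f-\nu(f)\|, \tag{1}$$
$$\rho\big((\bar Pf-\nu(f))^2\big)\le512C^2\big(\|f\|^2-\|\bar Pf\|^2\big). \tag{2}$$

Deriving (2) from (1) by a change of measure would give $C^3$ in place of $C^2$.

**Theorem 1.** Under Assumption 1 (full coverage),
$$t_{\rm hit}\le256\,C^2D,\qquad t_{\rm rel}\le258\,C^2t_\star .$$
If some merging pair has a deterministic time $t$, then the state sequence is $\beta$-mixing with
$$\beta_m\le\sqrt{|\mathcal S|}\,\exp\big(-m/(258C^2t)\big).$$

The last statement verifies Assumption 10 of [1] whenever a single policy mixes. Their bounds depend on the prefactor only through its logarithm. The first two statements also cover periodic MDPs, where $\beta$-mixing fails. The proofs are in Appendix C.

## 3 Sample complexity without a mixing assumption

We next show that the trajectory itself covers every stationary policy.

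**Lemma 2.** Under Assumption 1 (full coverage), let $\delta\in(0,1/2]$.

(a) If $n\ge1036\,C^2D\ln(4CD/\delta)$, then with probability at least $1-\delta$, every $\omega\in\Omega$ satisfies $\omega\le4C\hat\mu$.

(b) Fix $\omega\in\Omega$ and $\phi:\mathcal S\times\mathcal A\to[0,1]$. With probability at least $1-\delta$,
$$\omega(\phi)\le16C\hat\mu(\phi)+2^{14}C^2t_\star\ln(1/\delta)/n .$$

We combine this with the minimax estimator of the Bellman residual [2, 4]. The anchor mechanism of [1] enters in the analysis, where it shows that $\mathcal F_K$ contains a good candidate.

> **Algorithm 1 (Bellman residual minimization).**
>
> 1. Set $\alpha=H/K$. Take sup-norm $\alpha$-covers $\mathcal G\subset\mathcal F_K$ and $\mathcal G'\subset\mathcal F_{K+1}$.
> 2. The candidates are the pairs $h=(f,g)$ with $f\in\mathcal G$, $\operatorname{sp}(f)\le4H$ and $g\in\{0,1/K,\dots,1\}$.
> 3. Put $Y_i^h=r_i+\max_af(s_{i+1},a)-f(x_i)-g$. Let $\mathcal U_h$ consist of the functions $f'-f-g$ for $f'\in\mathcal G'$, clipped to $[-5H,5H]$.
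> 4. Choose $\hat h=(\hat f,\hat g)$ minimizing $\mathcal L(h)=\max_{u\in\mathcal U_h}\sum_{i=1}^n\big(2u(x_i)Y_i^h-u(x_i)^2\big)$.
> 5. Output a greedy policy $\hat\pi$ of $\hat f$.

**Theorem 2.** There is a universal constant $c_1$ with the following property. Under Assumptions 1 and 2 (full coverage, star-shaped complete classes), let $\epsilon,\delta\in(0,1/2]$ and $K=\lceil c_1\sqrt C H/\epsilon\rceil$. Let $N$ bound the sizes of both covers, and put $\Lambda=\ln(4N^2(K+1)/\delta)$. If
$$n\ge c_1\left(\frac{CH^2\Lambda}{\epsilon^2}+C^2\min\Big\{D\ln\frac{CD}{\delta},\ \frac{t_\star H\Lambda}{\epsilon}\Big\}\right),$$
then $\|g^\star-g^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $1-\delta$.

The diameter term does not depend on $\epsilon$ or on the function class. However, Lemma 1 gives $|\mathcal S_c||\mathcal A|\le2CD$, so this term is large in very large MDPs. The merging-time term has no such dependence on the number of states. The proofs are in Appendix D.

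## 4 Lower bounds

### 4.1 The railway MDP

Fix a multiple $m\ge60$ of $12$ and a number $0<q\le1/(2m)$. The states are:

- *stations* $i=0,\dots,m$;
- *right trains* $(i,+)$ for $0\le i<m$;
- *left trains* $(i,-)$ for $0<i\le m$.

The index $i$ is the *location* of the state. There are $48$ actions, and each state has one *special* action.

At station $i$, regardless of the action, the agent stays with probability $1-q$. Otherwise it boards a uniformly chosen train at location $i$.

From $(i,\pm)$, the agent either continues to $(i\pm1,\pm)$ or alights at station $i\pm1$. It must alight at locations $0$ and $m$. Elsewhere, on a right train it alights exactly when it plays the special action. On a left train it continues exactly when it plays the special action.

A state is *far* if its location is at least $m/3$. At far states, the special action is $\zeta$ and the reward is $\mathbf 1\{a=\theta\}$, for unknown $\zeta,\theta\in\{1,\dots,48\}$. At other states, the special action is $1$ and the reward is $\mathbf 1\{a=1\}$.

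The behavior policy plays the special action with probability $1/2$ and each other action with probability $1/94$.

A controller crosses the line in one ride, after waiting about $1/q$ steps. The behavior policy needs about $m^2$ rides. Yet the coverage coefficient is only $O(m)$, because no policy gets two chances to board the same train.

**Theorem 3.** There is a universal $c_2>0$ with the following property. For every $C\ge6000$ and every integer $D\ge C$, some railway MDP satisfies Assumption 1 with coefficient $C$, has diameter at most $D$, and has
$$\min\{t_{\rm hit},t_{\rm rel}\}\ge c_2C^2D\ge c_2C^2t_\star/8 .$$

### 4.2 Minimax sample complexity

Slow mixing does not by itself prevent learning, since a learner could try to stay in the region it has seen. The railway rules this out: a policy that does not know $\zeta$ is likely to drift into the far region.

**Theorem 4.** There is a universal $c_3>0$ with the following property. Let $C\ge6000$ and $\epsilon\in(0,1/256]$, and let $d\ge1$ and $D\ge\max\{C,2d\}$ be integers. Consider any learner that outputs a stationary, possibly randomized, policy from
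$$n\le c_3\big(Cd/\epsilon^2+C^2D\big)$$
transitions. There is an instance satisfying Assumptions 1 and 2 with coefficient $C$, with $H=1$ and with diameter at most $D$, on which
$$\mathbb P\big(\|g^\star-g^{\hat\pi}\|_\infty>\epsilon\big)\ge1/8 .$$
For every $K$, its covers can be chosen with $\ln N\le d+O(\ln 2K)$.

Thus, for bounded $H$ and a constant failure probability below $1/8$, Theorems 2 and 4 match up to logarithms, jointly in $C$, $D$, $d$ and $\epsilon$. The proofs are in Appendix E.

## 5 Conclusion

In weakly communicating MDPs, full coverage makes a separate mixing assumption unnecessary. The behavior policy can be slower than the best controller by a factor of order $C^2$ and no more, and every learner must pay this factor in the worst case.

Our learning bound assumes exact completeness and uses covering numbers. The trajectory results of [1] allow inherent Bellman error and use pseudo-dimension. We have not determined the optimal dependence on $H$, or whether the factor $\Lambda/\epsilon$ must multiply $C^2t_\star$ in Theorem 2.

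## A Prior works

**Offline RL.** The closest works are [1, 2], which assume coverage and mixing separately. For discounted MDPs with IID data, Xie and Jiang [4] obtain the $\epsilon^{-2}$ rate by residual minimization, and Xi and Xie [5] prove that its horizon dependence is optimal. Lee, Ryu and Aggarwal [6] give model-free methods with $\tilde O(\epsilon^{-2})$ single-trajectory guarantees in weakly communicating MDPs. Ziemann and Tu [7] show, for regression, that mixing can enter only through a burn-in term.

The $\epsilon^{-2}$ terms in our bounds adapt known arguments: [4] for the upper bound, and contextual bandits as in [14] for the lower bound. To our knowledge, the implication from coverage to mixing and its sharp factor $C^2$ are new.

**Comparison of Markov chains.** Dirichlet forms transfer mixing bounds between reversible chains [8]. One-step comparison does not suffice for nonreversible chains, which can be quadratically faster [9, 10]. Our two train directions resemble the lifted walk of [9]. Proposition 1 avoids the quadratic loss in time by using coverage of policies that switch at stopping times.

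**Proof techniques.** Lemma 3 is a finite dual form of Rost's characterization of stopping distributions [11]. Step 3 in the proof of Proposition 1 is Doob's upcrossing argument. Lemma 2(b) uses the transfer-operator method, as in [12]. Lemma 4 is the anchoring estimate of [13], which also underlies [1].

## B Preliminaries

**Fact 1** ([15, Chapter 2]). Consider a finite irreducible chain, not necessarily reversible, with invariant law $\nu$. The mean return time to $y$ is $1/\nu(y)$. For $x\ne y$, with $\tau_x,\tau_y$ the hitting times,
$$\nu(y)\,\mathbb P_y(\text{reach $x$ before returning to $y$})=\frac1{\mathbb E_x\tau_y+\mathbb E_y\tau_x}.$$

**Fact 2** ([16, Section 5.5]). Given an initial distribution and a history-dependent policy, some Markov policy has the same law of $(s_t,a_t)$ for every $t$.

**Fact 3** ([16, Chapter 8]). The set $\Omega$ is a polytope, its elements are supported on $\mathcal S_c\times\mathcal A$, and $g^\star=\max_{\omega\in\Omega}\omega(r)$. For stationary $\pi$, each value of $g^\pi$ equals $\omega(r)$ for some invariant distribution $\omega$ of $\pi$. Every invariant distribution of $\pi$ satisfies $\omega(g^\pi)=\omega(r)$.

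## C Omitted proofs in Section 2

### C.1 Proof of Lemma 1

The admissible distributions form a closed convex set. By concatenating policies, this set contains the law of $s_t$ under any policy started from an admissible distribution.

Take a recurrent class of a stationary policy. Steer into this class, and then follow that policy. The Cesàro averages of the state laws converge to the invariant law of the class, which is therefore admissible. Convexity gives the claim for all of $\Omega$.

For $s\in\mathcal S_c$, a policy that repeatedly travels to $s$ and plays $a$ visits $(s,a)$ with frequency at least $1/(D+1)$. Hence $C\mu(s,a)\ge1/(2D)$. In particular, $\pi_b$ plays every action on $\mathcal S_c$, so $P_b$ is irreducible there.

Finally, fix $y\in\mathcal S_c$. Travel to $y$, then follow $\pi_b$, and take $\tau$ uniform on $\{1,\dots,8D\}$. Given arrival at time $j$, the law of $s_\tau$ is within $j/(8D)$ of $\frac1{8D}\sum_{t=1}^{8D}P_b^t(y,\cdot)$. Averaging over $j$ gives distance at most $1/8$ from every initial state. So $t_\star\le8D$. ∎

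### C.2 Proof of Proposition 1

We first extend coverage from fixed times to stopping times. Write $y_t=(s_{t-1},s_t)$. Stopping at time $\infty$ has payoff zero.

**Lemma 3.** Let $\chi_1,\dots,\chi_L$ be nonnegative functions of a transition. There is a stopping time $\sigma'$ such that, for every admissible $\rho$, policy $\pi$ and stopping time $\sigma\in\{1,\dots,L,\infty\}$,
$$\mathbb E_{\rho,\pi}\,\chi_\sigma(y_\sigma)\le C\,\mathbb E_b\,\chi_{\sigma'}(y_{\sigma'}).$$

*Proof.* Set $U_{L+1}=0$, and define
$$U_t(y)=\max\{\chi_t(y),\ \mathbb E_b[U_{t+1}(y_{t+1})\mid y_t=y]\},$$
$$Z_t(y)=U_t(y)-\mathbb E_b[U_{t+1}(y_{t+1})\mid y_t=y]\ge0 .$$
Then $\chi_t(y)\le U_t(y)=\mathbb E_b[\sum_{j\ge t}Z_j(y_j)\mid y_t=y]$.

Let $\pi'$ follow $\pi$ before time $\sigma$ and $\pi_b$ from then on. By admissibility, the law of $y_j$ under $\pi'$ is at most $C$ times its law under $\mathbb P_b$. Therefore
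$$\mathbb E_{\rho,\pi}\chi_\sigma\le\mathbb E_{\rho,\pi'}\sum_{j\ge\sigma}Z_j(y_j)\le C\sum_{j=1}^L\mathbb E_bZ_j(y_j)=C\,\mathbb E_bU_1(y_1).$$
The last expectation is the value of the optimal stopping problem under $\mathbb P_b$. Let $\sigma'$ attain it. ∎

*Proof of Proposition 1.* Let $v_t(s)$ be the largest probability, over all policies and given $s_t=s$, that $M_{t'}\le0$ for some $t'\in[t,L]$. Put $V_t=v_t(s_t)$ and $V_\infty=0$. Under $\mathbb P_b$, the process $V$ is a supermartingale with values in $[0,1]$.

For $c>0$, let $\tau_c=\min\{t:M_t\ge c\}$, and define
$$w(c)=\mathbb E_bV_{\tau_c},\qquad p(c)=\sup_{\rho\text{ admissible},\ \pi}\mathbb P_{\rho,\pi}(E_c).$$
Following $\pi_b$ until $\tau_c$ and acting optimally afterwards shows that $w(c)\le p(c)$. Both functions vanish for $c>\bar M$. Set
$$\gamma=1+\frac1{4C},\qquad X(c)=\mathbb P_b\big(\min_tM_t<c,\ \max_tM_t\ge\gamma c\big).$$

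**Step 1: pass to the behavior policy.** Let $\sigma$ be the first $t$ with $M_{t-1}\ge c>M_t$. On $E_c$, the process $M$ is nonpositive at some time $t'\ge\sigma$. Hence $\mathbb P_{\rho,\pi}(E_c)\le\mathbb E_{\rho,\pi}V_\sigma$.

Apply Lemma 3 to $\chi_t=V_t\mathbf 1\{M_{t-1}\ge c>M_t\}$, and replace $\sigma'$ by $\infty$ whenever its payoff is zero. We obtain
$$p(c)\le C\,\mathbb E_bV_{\sigma'},$$
where $M_{\sigma'-1}\ge c>M_{\sigma'}$ whenever $\sigma'<\infty$.

**Step 2: compare neighboring levels.** On every path,
$$V_{\sigma'}+V_{\tau_{\gamma c}}=V_{\sigma'\wedge\tau_{\gamma c}}+V_{\sigma'\vee\tau_{\gamma c}}.$$
Since $\sigma'\wedge\tau_{\gamma c}\ge\tau_c$, optional stopping bounds the mean of the first term on the right by $w(c)$. The second term vanishes unless both times are finite, so its mean is at most $X(c)$. Thus
$$p(c)\le C\big(w(c)-w(\gamma c)+X(c)\big).$$
Multiply by $c$ and integrate:
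$$\int_0^\infty c\,p(c)\,dc\le C(1-\gamma^{-2})\int_0^\infty c\,w(c)\,dc+C\int_0^\infty c\,X(c)\,dc.$$
Since $C(1-\gamma^{-2})\le1/2$ and $w\le p$,
$$\int_0^\infty c\,p(c)\,dc\le2C\int_0^\infty c\,X(c)\,dc. \tag{3}$$

**Step 3: bound the crossings of the behavior policy.** Let $\tau'$ be the first time after $\tau_{\gamma c}$ at which $M<c$, and let $G_t=(\gamma c-M_t)_+$. The difference $G_{\tau'\wedge L}-G_{\tau_{\gamma c}\wedge L}$ is nonnegative, and it is at least $(\gamma-1)c$ when $\tau'\le L$. Its mean is at most the total expected positive drift of $G$, and hence at most $\ell(\gamma c)$.

Upward crossings are handled in the same way, using $(M_t-c)_+$. Together these give
$$cX(c)\le4C\big(\ell(c)+\ell(\gamma c)\big).$$
Also $X(c)=0$ when $\gamma c>\bar M$. So $\int_0^\infty cX(c)\,dc\le8C\int_0^{\bar M}\ell$, and (3) finishes the proof. ∎

### C.3 Proof of Proposition 2

For fixed $L$, the process $M_t=(P_b^{L-t}f)(s_t)$ is a martingale under $\mathbb P_b$. By Jensen's inequality, both quantities defining $\ell(c)$ equal $\mathbb E_b(M_L-c)_+-\mathbb E_b(M_0-c)_+$. Consequently,
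$$\int_{\mathbb R}\ell=\tfrac12\big(\|f\|^2-\|P_b^Lf\|^2\big).$$

Put $\Psi(z,z')=z_+^2\mathbf 1\{z'\le0\}+z_-^2\mathbf 1\{z'\ge0\}$. Apply Proposition 1 to $M$ and to $-M$, using $z_+^2=2\int_0^\infty c\,\mathbf 1\{z\ge c\}\,dc$. This gives
$$\mathbb E_{\rho,\pi}\Psi\big(P_b^Lf(s_0),f(s_L)\big)\le16C^2\big(\|f\|^2-\|P_b^Lf\|^2\big). \tag{4}$$

Now let $(\pi,\tau)$ be the merging pair, and write $\Delta=\|f\|^2-\|\bar Pf\|^2$. Adding a constant to $f$ changes neither $\Delta$ nor the claims. So assume that $0$ is a median of $f(s_\tau)$ from one initial state. Then, from every initial state, each of the events $f(s_\tau)\le0$ and $f(s_\tau)\ge0$ has probability at least $1/4$.

We have $\Psi(z,z')\le2\Psi(\tilde z,z')+2(z-\tilde z)^2$ and $\rho\le C\nu$. Together with (4), these give
$$\begin{aligned}\tfrac14\rho\big((\bar Pf)^2\big)&\le\mathbb E_{\rho,\pi}\Psi\big(\bar Pf(s_0),f(s_\tau)\big)\\&\le32C^2\big(\|f\|^2-\mathbb E\|P_b^\tau f\|^2\big)+2C\,\mathbb E\|P_b^\tau f-\bar Pf\|^2\\&\le32C^2\Delta .\end{aligned}$$
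The last step uses $\mathbb E\|P_b^\tau f-\bar Pf\|^2=\mathbb E\|P_b^\tau f\|^2-\|\bar Pf\|^2$.

Taking $\rho=\nu$ bounds both $\nu(f)^2$ and $\operatorname{Var}_\nu(\bar Pf)$ by $128C^2\Delta$. The first bound, combined with the display for general $\rho$, gives (2). Since $\Delta=\operatorname{Var}_\nu f-\operatorname{Var}_\nu\bar Pf$, the second gives
$$\operatorname{Var}_\nu\bar Pf\le\Big(1-\frac1{129C^2}\Big)\operatorname{Var}_\nu f,$$
and hence (1). ∎

### C.4 Proof of Theorem 1

**Hitting time.** Fix $x\ne y$ in $\mathcal S_c$. Let $u(s)$ be the probability that $P_b$, started at $s$, hits $x$ before $y$. Then $u(x)=1$, $u(y)=0$, and $P_bu=u$ elsewhere. By invariance of $\nu$ and Fact 1,
$$\kappa:=\nu(y)P_bu(y)=\nu(x)\big(1-P_bu(x)\big)=\frac1{\mathbb E_x\tau_y+\mathbb E_y\tau_x}.$$

Take $M_t=u(s_t)$, $L=4D$ and $c\in[0,1]$. The one-step drift of $(c-u)_+$ is nonnegative away from $y$, and at $y$ it is at least $-P_bu(y)$. Its $\nu$-mean is zero, so its positive part has mean at most $\kappa$. The same argument applies to $(u-c)_+$, with $x$ in place of $y$. Thus $\ell(c)\le4D\kappa$.

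By Markov's inequality, some policy visits $x$ and then $y$ within $4D$ steps with probability at least $1/2$. Proposition 1 now gives $1/4\le64C^2D\kappa$. Hence $1/\kappa\le256C^2D$.

**Relaxation time.** Take a merging pair with $\tau\le t_\star$, and let $\nu(f)=0$. By (1) and telescoping,
$$\|f\|/(258C^2)\le\|f-\bar Pf\|\le t_\star\|f-P_bf\|.$$

**$\beta$-mixing.** For a stationary chain, $\beta_m=\sum_s\nu(s)\max_{B}|P_b^m(s,B)-\nu(B)|$. Apply (1) repeatedly, with $\bar P=P_b^t$, to the function $\mathbf 1_B-\nu(B)$. Each maximum is then at most $\frac12\nu(s)^{-1/2}\exp(-\lfloor m/t\rfloor/(258C^2))$. The claim follows from $\sum_s\sqrt{\nu(s)}\le\sqrt{|\mathcal S|}$. ∎

## D Omitted proofs in Section 3

### D.1 Proof of Lemma 2

Let $\mathcal P$ be the transition matrix of the state-action chain $(x_i)$.

**(a)** Fix $z=(s,a)\in\mathcal S_c\times\mathcal A$. Starting from state $s$, the expected time until $z$ occurs is at most $1/\mu(z)\le2CD$, by Wald's identity applied to excursions from $s$. By Theorem 1, the expected hitting time $h(x)$ of $z$ from any pair $x$ is therefore at most $t_0=259C^2D$.

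Fact 1 gives $\mathcal Ph=h-1+\mathbf 1_z/\mu(z)$. Thus $G=1+h/t_0\in[1,2]$ satisfies
$$\mathcal PG\le G\exp\Big(-\frac1{2t_0}+\frac{\mathbf 1_z}{\mu(z)t_0}\Big).$$
The associated supermartingale gives
$$\mathbb E\exp\Big(\frac n{2t_0}-\frac{n\hat\mu(z)}{\mu(z)t_0}\Big)\le2.$$
Hence $\mathbb P(\hat\mu(z)<\mu(z)/4)\le2e^{-n/(4t_0)}$. Take a union bound over at most $2CD$ pairs, and use $\omega\le C\mu$.

**(b)** The claim is trivial when $n<2t_\star$, so assume $n\ge2t_\star$. Take a merging pair with $\tau\le t_\star$, and put
$$\Gamma=512C^2,\quad\lambda=\frac1{2\Gamma},\quad p=\omega(\phi),\quad\psi=\frac{\phi\,\omega}{\mu}\le C\phi,\quad\mathcal K=\mathbb E[\mathcal P^{\tau+t_\star}].$$

Fix $F\in L^2(\mu)$ and let $\Delta=\|F\|^2-\|\mathcal KF\|^2$. We can write $\mathcal KF(s,a)=\sum_{s'}P(s'|s,a)\bar Pf(s')$, where $f$ is obtained by averaging $F$ over $\pi_b$ and applying $P_b^{t_\star-1}$. In particular, $\|\mathcal KF\|\le\|\bar Pf\|\le\|f\|\le\|F\|$.

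The next-state law under $\omega$ is admissible. Jensen's inequality and (2) therefore give
$$\omega\big((\mathcal KF-\mu(F))^2\big)\le\Gamma\Delta.$$
The same holds with $\mu$ in place of $\omega$, which implies $\mu(F)^2\ge\|F\|^2-(1+\Gamma)\Delta$. Consequently,
$$\mu\big(\psi(\mathcal KF)^2\big)=\omega\big(\phi(\mathcal KF)^2\big)\ge\tfrac p2\mu(F)^2-\Gamma\Delta\ge\tfrac p2\|F\|^2-2\Gamma\Delta .$$
Since $\lambda\psi\le1/2$, we have $e^{-2\lambda\psi}\le1-\lambda\psi$. It follows that
$$\|e^{-\lambda\psi}\mathcal KF\|^2\le(1-\lambda p/2)\|F\|^2. \tag{5}$$

Independently of the data, choose $J=\lfloor n/(2t_\star)\rfloor\ge n/(4t_\star)$ times. The first is uniform on $\{1,\dots,t_\star\}$, and the gaps are independent copies of $\tau+t_\star$. All these times are at most $n$. Each index is chosen with probability at most $1/t_\star$, because the gaps exceed $t_\star$.

Jensen's inequality over the chosen times, followed by (5), gives
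$$\mathbb E\exp\Big(-\frac{\lambda n}{t_\star}\hat\mu(\psi)\Big)\le\big\langle\mathbf 1,(e^{-\lambda\psi}\mathcal K)^J\mathbf 1\big\rangle_\mu\le e^{-\lambda pJ/4}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$p\le16\hat\mu(\psi)+\frac{16t_\star\ln(1/\delta)}{\lambda n}.$$
This implies the claim. ∎

### D.2 Proof of Theorem 2

For a candidate $h=(f,g)$, write $e_h=\mathcal Tf-f-g$.

**Lemma 4.** Some candidate $h^\star$ has $\|e_{h^\star}\|_\infty\le11\alpha$.

*Proof.* Let $Q^0=0$ and $Q^k=\lambda_k\mathcal TQ^{k-1}$, with $\lambda_k=k/(k+2)$. Assumption 2 gives $Q^k\in\mathcal F_k$. Since $\mathcal T$ is nonexpansive in span, induction gives $\operatorname{sp}(Q^k-Q^\star)\le H$. So both $Q^k$ and $\mathcal TQ^k$ have span at most $2H$.

The numbers $b_k=\operatorname{sp}(Q^k-Q^{k-1})$ satisfy
$$b_k\le2H(\lambda_k-\lambda_{k-1})+\lambda_{k-1}b_{k-1},$$
and induction gives $b_k\le4H/(k+2)$. Therefore
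$$\operatorname{sp}(\mathcal TQ^K-Q^K)\le2H(1-\lambda_K)+b_K\le8\alpha .$$
Evaluating at a maximizer and a minimizer of $Q^K-Q^\star$ shows that $g^\star$ lies between the extreme values of $\mathcal TQ^K-Q^K$.

Round $Q^K$ to $\mathcal G$ and $g^\star$ to the grid. This adds at most $3\alpha$ to the residual and leaves the span at most $4H$. ∎

*Proof of Theorem 2.* Put $B=5H$. Then $|Y_i^h|\le B$, and its conditional mean given the history through $x_i$ is $e_h(x_i)$.

Apply the conditional Hoeffding lemma with parameter $1/(4B^2)$, and take a union bound. With probability at least $1-\delta/2$, for all $h$ and $u\in\mathcal U_h$,
$$\Big|\sum_i2u(x_i)\big(Y_i^h-e_h(x_i)\big)\Big|\le\tfrac n2\hat\mu(u^2)+4B^2\Lambda .$$
Since $2ue-u^2/2\le2e^2$, Lemma 4 gives $\mathcal L(h^\star)\le242n\alpha^2+4B^2\Lambda$.

By completeness, each $\mathcal U_h$ contains a function $u$ within $\alpha$ of $e_h$. For this function, $2ue_h-\frac32u^2\ge\frac14e_h^2-\frac52\alpha^2$. Using $\mathcal L(\hat h)\le\mathcal L(h^\star)$, we conclude that
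$$\hat\mu(e_{\hat h}^2)\le980\alpha^2+800H^2\Lambda/n. \tag{6}$$

Let $\eta=\epsilon/4$ and $\phi_h=\min\{e_h^2/\eta,|e_h|\}/B\in[0,1]$, so that $|e_h|\le\eta+B\phi_h$. We apply either Lemma 2(a), or Lemma 2(b) to each $\phi_h$ and a maximizer of $\omega(\phi_h)$ over $\Omega$. With probability at least $1-\delta/2$, all candidates satisfy
$$\max_{\omega\in\Omega}\omega(|e_h|)\le\eta+16C\hat\mu(e_h^2)/\eta+B\xi. \tag{7}$$
Here $\xi=0$ in the first case and $\xi=2^{14}C^2t_\star\Lambda/n$ in the second. For sufficiently large $c_1$, (6) makes the right side of (7) at most $\epsilon/2$ when $h=\hat h$.

Finally, for every $\omega\in\Omega$, invariance gives
$$\omega(r)=\hat g+\omega(e_{\hat h})-\omega\big(\max_{a'}\hat f(\cdot,a')-\hat f\big).$$
The subtracted term is nonnegative, and it vanishes when $\omega$ is invariant for $\hat\pi$. By Fact 3, $g^\star\le\hat g+\epsilon/2$, and $g^{\hat\pi}\ge\hat g-\epsilon/2$ everywhere. ∎

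## E Omitted proofs in Section 4

### E.1 Proof of Theorem 3

Let $m$ be the largest multiple of $12$ with $94(m+3)\le C$, and let $q=5/D$. Then $m\ge\max\{60,C/200\}$ and $q\le1/(2m)$. Put
$$n_0=\lfloor m^2/(4320q)\rfloor,$$
which is at least a universal constant times $C^2D$.

**Invariant distribution.** Give each station weight $1$ and each train state weight $q$. Under $\pi_b$, each state has inflow and outflow $q$. So $\nu$ is this measure divided by $Z=m+1+2mq\le m+2$. It does not depend on $(\zeta,\theta)$.

**Coverage.** Start from $\nu$ and use any policy. A station has probability at most $1=Z\nu(i)$.

For trains, let $l_j$ be the location at time $j$. The quantity $l_j-j$ never increases, and it decreases at every step taken from a station. Suppose that $s_t=(i,+)$. Then one of two things happened:

- The initial state was $(i-t,+)$. This has probability at most $q/Z$.
- The agent boarded at a time $j$ when it was at a station with $l_j-j=i-t+1$. At most one time satisfies this condition, and it is a stopping time. So this has probability at most $q$.

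Hence $\mathbb P(s_t=(i,+))\le(Z+1)\nu(i,+)$. Left trains are symmetric. Every action has behavior probability at least $1/94$, so $\nu$ is admissible with coefficient $94(m+3)\le C$.

**Diameter.** Each boarding heads toward a given target station with probability at least $1/2$. A wait and a ride take at most $1/q+m$ steps in expectation. A given train state can be reached by one further ride from the appropriate terminal. So the diameter is at most $m+3(1/q+m)\le5/q=D$.

**Confinement.** Start $\pi_b$ at a station of index at most $m/4$. Let $X_j$ be the sequence of stations occupied, with riding time removed. It stays put with probability $1-q$. Otherwise it moves a distance $G$ in a uniformly chosen available direction, truncated to $[0,m]$. Here $\mathbb P(G=g)=2^{-g}$ for $g\ge1$, so $\mathbb EG^2=6$.

The function $\varphi(x)=(x-m/4)_+^2$ satisfies $\varphi(x+g)+\varphi(x-g)-2\varphi(x)\le2g^2$. Truncation does not increase $\varphi$, and $\varphi(g)\le g^2$. Therefore $\varphi(X_j)$ has drift at most $6q$ at every station.

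Visiting a far state within $n_0$ steps forces $X_j\ge m/3$ for some $j\le n_0$. Optional stopping gives
$$\mathbb P(\text{visit a far state within $n_0$ steps})\le\frac{6qn_0}{(m/12)^2}\le\frac15. \tag{8}$$
In particular, $t_{\rm hit}\ge4n_0/5$.

**Relaxation time.** The stations of index at most $m/4$ have $\nu$-mass at least $1/4$, and the far states have mass at least $3/5$. Let $f=\mathbf 1_{\rm far}-\nu(\mathrm{far})$. Write $f=h-P_bh$ with $\nu(h)=0$, so that $\|h\|\le t_{\rm rel}/2$.

By (8), $P_b^tf\le-2/5$ on those stations for all $t<n_0$. Hence
$$\frac{n_0}5\le\Big\|\sum_{t<n_0}P_b^tf\Big\|=\|h-P_b^{n_0}h\|\le t_{\rm rel}.$$
Lemma 1 gives $t_\star\le8D$. ∎

### E.2 Proof of Theorem 4

A sum of two terms is at most twice their maximum, so we may treat the terms separately.

**The term $C^2D$.** Use the railway above, with $\zeta$ and $\theta$ independent and uniform. Write $r_\theta$ for its reward. Since $\max_ar_\theta(s,a)=1$ at every state, we have $g^\star=1$, $Q^\star=r_\theta$ and $H=1$. For $k\ge1$, set
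$$\mathcal F_k=\{\eta r_{\theta'}+b:\ \eta\in[0,1],\ b\in[0,k-1],\ \theta'\in\{1,\dots,48\}\}.$$
Then $\mathcal T(\eta r_{\theta'}+b)=r_\theta+\eta+b$. So Assumption 2 holds, and $\ln N=O(\ln2K)$.

Let $n\le n_0$. By (8), with probability at least $1/5$ the data contain no far state. The likelihood of such data does not depend on $(\zeta,\theta)$. Condition on such data and on the output $\hat\pi$. The two parameters remain independent and uniform.

Fix an invariant distribution $\omega$ of $\hat\pi$, chosen as a function of $\zeta$ only. Let $c_i^\pm$ be the probability of continuing through station $i$ in direction $\pm$. Balancing the flow between locations $i$ and $i+1$ gives $\omega(i,+)=\omega(i+1,-)=:F_i$. For $0<i<m$,
$$F_i=\tfrac q2\omega(i)+c_i^+F_{i-1},\qquad F_{i-1}=\tfrac q2\omega(i)+c_i^-F_i.$$
Subtracting these equations gives
$$F_i=\frac{1+c_i^+}{1+c_i^-}\,F_{i-1}. \tag{9}$$
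At the terminals, $F_0=q\,\omega(0)$ and $F_{m-1}=q\,\omega(m)\le q$.

Put $k=m/3$. For $k<i<m$, we have $c_i^+=1-p_i^+$ and $c_i^-=p_i^-$, where $p_i^\pm$ is the probability that $\hat\pi$ plays $\zeta$ at $(i\mp1,\pm)$. Each $p_i^\pm$ has mean $1/48$. So, with probability at least $3/4$, the average of $p_i^++p_i^-$ over these $2k-1$ indices is at most $1/6$. Also,
$$\log_2\frac{2-p^+}{1+p^-}\ge1-\tfrac32(p^++p^-).$$
On this event, (9) gives $F_{m-1}\ge2^{3(2k-1)/4}F_k$.

For $i<k$, (9) also gives $F_i\le2^kF_k\le2^{1-k/2}q$. Since $\omega(i)\le2F_i/q$, the states that are not far have total mass at most $8k\,2^{-k/2}$. This is at most $1/4$ because $k\ge20$.

Given $\zeta$, the probability that $\omega(a=\theta)\le1/4$ is at least $11/12$. In that case $\omega(r_\theta)\le1/2$, so the policy error is at least $1/2$ by Fact 3. The overall probability is at least $\frac15\cdot\frac34\cdot\frac{11}{12}>\frac18$. Hence some choice of $(\zeta,\theta)$ has failure probability at least $1/8$.

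**The term $Cd/\epsilon^2$.** Take contexts $1,\dots,d$, two outcome states *win* and *lose*, and actions $\{0,1\}$. Let $\Delta=32\epsilon\le1/8$, and let $\theta$ be uniform on $\{\pm1\}^d$.

From context $i$, action $a$ leads to *win* with probability $1/2+\Delta\theta_ia$, and to *lose* otherwise. Each outcome leads to a uniform context. The reward is $\mathbf 1_{\rm win}$. The behavior policy plays action $1$ with probability $4/C$ at every state.

Starting from $\nu$, every policy has state law at most $4\nu$, so Assumption 1 holds. The diameter is at most $\max\{2d,6\}$. Up to a constant, $Q^\star$ equals $1$ at *win*, $0$ at *lose*, and $1/2+\Delta\theta_ia-g^\star\in[0,1]$ at $(i,a)$. Thus $H=1$.

Let $\mathcal F_k$ consist of the functions bounded by $k$ that ignore the action at the outcomes and equal $b+b'\theta_i'a$ at the contexts, for some reals $b,b'$ and some $\theta'\in\{\pm1\}^d$. Assumption 2 holds. Each $\theta'$ has four real parameters, so $\ln N\le d+O(\ln2K)$.

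The data can be generated from at most $2n$ independent context-action-outcome rounds, together with randomness independent of $\theta$. Flipping one coordinate of $\theta$ therefore gives KL divergence at most $2n\cdot\frac4{Cd}\cdot11\Delta^2$. If $n\le Cd/(176\Delta^2)$, Pinsker's inequality bounds the total variation by $1/2$.

Let $W$ be the probability that $\hat\pi$ plays the wrong action at a uniform context. Testing each coordinate gives $\mathbb EW\ge1/4$, and hence $\mathbb P(W\ge1/8)\ge1/7$. The policy error is $\Delta W/2$, which is at least $2\epsilon$ on this event. So some $\theta$ has failure probability at least $1/7$. ∎
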